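# The Limits of Propagation Rules for Intuitionistic Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon's nested sequent systems for the Horn-Scott-Lemmon (HSL) extensions of $\mathsf{IK}$ have two propagation rules controlled by a formal grammar, a format chosen with larger classes of logics in mind. We ask how far this format reaches when the two side conditions vary and the other rules stay fixed. Suppose that the side conditions are given by arbitrary languages, possibly non-recursive, and that the derivable formulae form a logic. We prove that if this logic is serial, then it is already one of Lyon's. Otherwise it is axiomatized by finitely many HSL axioms with guards of the form $\Diamond^e\top$. In both cases a one-counter language suffices, and we determine exactly when a regular language does. For the HSL logic $\mathsf{IK}+\phi(1,2)$, no regular language does. Side conditions that may inspect the whole tree behave differently: they give cut-free systems for continuum many logics. Those that are not finitely axiomatizable all lie below $\mathsf{IK}+\phi(1,2)$.

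**Keywords:** Finite axiomatizability · Formal grammar · Intuitionistic modal logic · Nested sequent · Propagation rule

## 1 Introduction

The intuitionistic modal logic $\mathsf{IK}$ goes back to Fischer Servi [2] and to Plotkin and Stirling [16]. Simpson [18] equipped many of its extensions with labelled calculi, and Straßburger [19] gave nested calculi for the intuitionistic modal cube. Addressing a question of [13], Lyon [10] went beyond the cube. He obtained cut-free nested systems for all extensions of $\mathsf{IK}$ by seriality and *Horn-Scott-Lemmon (HSL) axioms*
$$\phi(n,k) := (\Diamond^n\Box p\supset\Box^k p)\land(\Diamond^k p\supset\Box^n\Diamond p).$$
These systems have since been used to decide $\mathsf{IK4}$ [15], and the format has been carried over to multi-modal and quantified logics [11,12].

In Lyon's systems, the HSL axioms affect only the side conditions of two *propagation rules* (cf. [5,20]). A formula may travel between two nodes of a sequent if some path between them spells a string of a given language. Simpson had instead closed the graph of the sequent under the frame conditions. Lyon prefers grammars because they should lead to logics beyond the HSL class, and proposes $\{\Diamond\longrightarrow\Diamond\blacklozenge\}$ as an example [10, Sect. 5, footnote 4]. It is therefore natural to ask which logics can be reached by changing the side conditions.

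We study this question for one modality, keeping all other rules of [10]. We allow a different side condition for each propagation rule, and we assume only that the derivable formulae form a logic. The table shows which logics arise.

| Side conditions | Serial logics | Non-serial logics |
|---|---|---|
| Arbitrary languages | Exactly $\mathsf{IK}+\mathrm D$ plus finitely many HSL axioms | Each is $\mathsf{IK}$ plus finitely many guarded HSL axioms |
| Arbitrary properties of the tree and the two nodes | Exactly $\mathsf{IK}+\mathrm D$ plus finitely many axioms $\Box^m\phi(n,k)$ | Continuum many; finitely axiomatizable unless contained in $\mathsf{IK}+\phi(1,2)$ |

This paper makes three contributions. First, we characterize the languages that yield logics and prove the top row of the table. In particular, no choice of grammar enlarges Lyon's class of serial logics. Second, we prove the bottom row. The continuum comes from the independent axioms $\Diamond^{j+3}\top\supset\Box^j\phi(1,2)$, so side conditions in Simpson's style reach far more logics than languages do. Third, we determine for each logic in the top row whether it needs a finite, a regular, or a one-counter language, with matching lower bounds.

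The closest earlier work concerns classical logics. Hemaspaandra and Schnoor [6] and Michaliszyn and Otop [14] classify *finite* Horn theories by their effect on trees; see also [3]. Our division into three types, and the periodic long edges of Lem. 5, follow their ideas. What we add is a finite basis theorem for *infinite* sets of conditions, together with an example showing where it fails. Jiewertz [7] shows that any set of axioms $\Box^mp\to\Box^np$ with $0<m<n$ is equivalent over $\mathsf K$ to a finite subset. For $m=1$ these are the classical forms of $\phi(0,n)$, but that family contains neither backward steps nor guards. Canonical axioms for tree-shaped conditions are familiar classically (cf. [8]), and Thm. 3 adapts a completeness result of Simpson [18, Sect. 7.2]. The general aim of delimiting a rule format follows Kracht's work on display calculi [9].

Sects. 2 and 3 contain preliminaries. Sect. 4 determines when a propagation calculus defines a logic, and Sect. 5 proves the finite basis theorem. Sect. 6 establishes the table, and Sect. 7 gives the bounds on languages.

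## 2 Logical Preliminaries

Formulae are built from atoms and $\bot$ with $\lor,\land,\supset,\Diamond,\Box$. We put $\top:=\bot\supset\bot$.

**Definition 1 (Bi-relational Model [16]).** A *model* $M=(W,\le,R,V)$ consists of a non-empty preordered set, a binary relation $R$, and a $\le$-monotone valuation, such that:

- (F1) if $wRv\le v'$, then $w\le w'Rv'$ for some $w'$;
- (F2) if $w\le w'$ and $wRv$, then $w'Rv'$ and $v\le v'$ for some $v'$.

The non-modal connectives have their intuitionistic Kripke clauses. Moreover, $w\Vdash\Diamond A$ iff $v\Vdash A$ for some $v$ with $wRv$, and $w\Vdash\Box A$ iff $v\Vdash A$ whenever $w\le w'Rv$. A formula is *true in $M$* if it holds at every world.

Truth persists along $\le$. The set $\mathsf{IK}$ of formulae true in all models is finitely axiomatized [16], and one of its axioms is
$$(\Diamond p\supset\Box q)\supset\Box(p\supset q).\tag{A5}$$

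**Definition 2 (Logic).** A *logic* is a superset of $\mathsf{IK}$ closed under substitution, modus ponens, and necessitation. We write $\Lambda+X$ for the least logic containing $\Lambda$ and $X$. A logic is *serial* if it contains $\mathrm D:=\Box p\supset\Diamond p$, or equivalently $\Diamond\top$. An *HSL logic* is a logic $\mathsf{IK}+\mathcal A$, where $\mathcal A$ consists of HSL axioms and possibly $\mathrm D$.

**Theorem 1 (Canonical Model [2], [18, Ch. 3]).** *Let $\Lambda$ be a consistent logic. Order the prime theories containing $\Lambda$ by inclusion. Put $xRy$ iff, for all $A$, $\Box A\in x$ implies $A\in y$ and $A\in y$ implies $\Diamond A\in x$. With the valuation given by membership, this is a model $M^\Lambda$ in which $x\Vdash A$ iff $A\in x$. The formulae true in $M^\Lambda$ are exactly those of $\Lambda$.*

## 3 Graph and Grammar Theoretic Preliminaries

A *graph* is a set with a binary relation $\to$. It is *serial* if every node has a successor. The *height* $\mathrm{ht}(x)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of the directed walks starting at $x$.

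A *tree* is a graph with a root from which each node is reached by exactly one walk. The length of that walk is the node's *level*. A *subtree* contains the root and is closed under parents. We regard $\mathbb N$ as the tree $0\to1\to\cdots$, called the *ray*.

**Definition 3 (Pattern, Closure).** A *pattern* $F=(T,w,u)$ is a finite tree with a *source* $w$ and a *target* $u$, taken up to isomorphism. The *matches* of a set $P$ of patterns in a graph $G$ are
$$P[G]:=\{(hw,hu)\mid (T,w,u)\in P,\ h:T\to G\text{ a homomorphism}\}.$$
The graph $G$ *satisfies* $P$ if every match is an edge. The set $P$ *entails* $F$ if every graph satisfying $P$ satisfies $F$. The *closure* $\mathrm{cl}_P(G)$ is the least relation on the nodes of $G$ that contains its edges and satisfies $P$.

We omit the braces around singletons and also view $\mathrm{cl}_P(G)$ as a graph.

**Lemma 1.** *(a) A homomorphism from $G$ to a graph satisfying $P$ is also a homomorphism from $\mathrm{cl}_P(G)$. (b) If $U$ is a tree, then $\mathrm{cl}_P(U)$ is the union of the relations $\mathrm{cl}_P(T)$ over its finite subtrees $T$.*

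*Proof.* For (a), the preimage of the edge relation contains the edges of $G$ and satisfies $P$. For (b), the union is contained in $\mathrm{cl}_P(U)$ by (a). It satisfies $P$ because it is directed and patterns are finite. ∎

**Definition 4 (Arm, Shape, Wedge).** An *arm* is a sequence $a=(a_0,\dots,a_n)$ of natural numbers, called *guards*. Its *length* is $|a|:=n$, and its *reach* is $\rho(a):=\max_i(i+a_i)$. An *$a$-walk* is a walk $x_0\to\dots\to x_n$ with $\mathrm{ht}(x_i)\ge a_i$ for all $i$.

The pattern $\langle c,a,b\rangle$ has a path of length $|c|$, the *stem*, from its root to a branching node. From there, separate paths of lengths $|a|$ and $|b|$ lead to the source and the target. For each guard, a fresh path of that length is attached at the corresponding node. The *shape* of the pattern is $(|a|,|b|)$. It is *unguarded* if all guards are $0$. A *wedge* is a pattern $\langle a,b\rangle:=\langle(0),a,b\rangle$.

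Thus $(x,y)$ is a match of $\langle c,a,b\rangle$ iff some node ends a $c$-walk, starts an $a$-walk to $x$, and starts a $b$-walk to $y$.

**Lemma 2.** *Every pattern has the same matches, in all graphs, as some $\langle c,a,b\rangle$. If its root is the only common ancestor of source and target, the latter can be taken to be a wedge.*

Here a node counts as its own ancestor.

*Proof.* Let $z$ be the last common ancestor of source and target. Take the paths from the root to $z$, from $z$ to the source, and from $z$ to the target. Guard each of their nodes by its height. Homomorphisms do not decrease height. Conversely, a finite tree of height $e$ maps, level by level, onto any walk of length $e$. So the guards say exactly that the rest of the tree can be mapped. If $z$ is the root, the single guard of the stem is redundant. ∎

**Definition 5 (Propagation Path).** A string over $\{\Diamond,\blacklozenge\}$ *leads* from $x$ to $y$ in a tree if one can move from $x$ to $y$ by taking a step to a child for each $\Diamond$ and a step to the parent for each $\blacklozenge$. For a language $L$, we let $L[U]$ be the set of pairs $(x,y)$ such that some string of $L$ leads from $x$ to $y$ in $U$. The *converse* $s^{-1}$ is obtained by reversing $s$ and exchanging the two letters.

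The string $\tau_e:=\Diamond^e\blacklozenge^e$ leads from $x$ to $y$ iff $x=y$ and $\mathrm{ht}(x)\ge e$. Hence
$$\sigma(a):=\tau_{a_0}\Diamond\tau_{a_1}\cdots\Diamond\tau_{a_n}$$
describes the $a$-walks of a tree, and $\sigma(a)^{-1}\sigma(b)$ describes the matches of $\langle a,b\rangle$. We call the latter the *string of the wedge*. Strings describe nothing more than wedges do.

**Lemma 3.** *For each string $s$ there is a wedge $F_s$ such that $s[U]=F_s[U]$ for every tree $U$.*

*Proof.* We build a pattern by induction on $s$, starting from a single node. On reading $\Diamond$, give the target a fresh child and make that child the target. On reading $\blacklozenge$, move the target to its parent, first adding a new root if it has no parent. Each step is correct because parents in $U$ are unique. The root always remains the only common ancestor of source and target, so Lem. 2 applies. ∎

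## 4 Propagation Calculi

We write nested sequents in the equivalent labelled tree notation of [10, Sect. 6]. A *sequent* $T,\Gamma\vdash z:C$ consists of a finite tree $T$, a finite multiset $\Gamma$ of *inputs* $x:A$ with $x\in T$, and an *output* $z:C$ with $z\in T$. The tree $T+xy$ is $T$ with a fresh child $y$ of $x$. The rules are shown in Fig. 1.

$$\frac{}{T,\Gamma,x:p\vdash x:p}(id)\qquad \frac{}{T,\Gamma,x:\bot\vdash z:C}(\bot_l)$$

$$\frac{T,\Gamma,x:A,x:B\vdash z:C}{T,\Gamma,x:A\land B\vdash z:C}(\land_l)\qquad \frac{T,\Gamma\vdash x:A\quad T,\Gamma\vdash x:B}{T,\Gamma\vdash x:A\land B}(\land_r)$$

$$\frac{T,\Gamma,x:A\vdash z:C\quad T,\Gamma,x:B\vdash z:C}{T,\Gamma,x:A\lor B\vdash z:C}(\lor_l)\qquad \frac{T,\Gamma\vdash x:A_i}{T,\Gamma\vdash x:A_1\lor A_2}(\lor_r)$$

$$\frac{T,\Gamma,x:A\supset B\vdash x:A\quad T,\Gamma,x:B\vdash z:C}{T,\Gamma,x:A\supset B\vdash z:C}(\supset_l)\qquad \frac{T,\Gamma,x:A\vdash x:B}{T,\Gamma\vdash x:A\supset B}(\supset_r)$$

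$$\frac{T+xy,\Gamma,y:A\vdash z:C}{T,\Gamma,x:\Diamond A\vdash z:C}(\Diamond_l)\qquad \frac{T+xy,\Gamma\vdash y:A}{T,\Gamma\vdash x:\Box A}(\Box_r)\qquad \frac{T+xy,\Gamma\vdash z:C}{T,\Gamma\vdash z:C}(d)$$

$$\frac{T,\Gamma\vdash u:A}{T,\Gamma\vdash w:\Diamond A}(p_\Diamond)\qquad \frac{T,\Gamma,w:\Box A,u:A\vdash z:C}{T,\Gamma,w:\Box A\vdash z:C}(p_\Box)$$

**Fig. 1.** The rule $(p_\Diamond)$ requires $(T,w,u)\in P_\Diamond$, and $(p_\Box)$ requires $(T,w,u)\in P_\Box$.

**Definition 6 (Propagation Calculus).** A *propagation calculus* consists of the rules of Fig. 1, with or without $(d)$, for arbitrary sets $P_\Diamond,P_\Box$ of patterns. A formula $A$ is a *theorem* if the one-node sequent with no inputs and output $A$ is derivable. The calculus *defines* a logic $\Lambda$ if $\Lambda$ is its set of theorems. A *language calculus* is one whose side conditions are $(w,u)\in L_\Diamond[T]$ and $(w,u)\in L_\Box[T]$, for arbitrary languages $L_\Diamond,L_\Box$.

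Lyon's system $\mathsf{NIK}(\mathcal A)$ is a language calculus, and it has $(d)$ iff $\mathrm D\in\mathcal A$. Both of its languages are generated from $\Diamond$ by the productions $\Diamond\longrightarrow\blacklozenge^n\Diamond^k$ and $\blacklozenge\longrightarrow\blacklozenge^k\Diamond^n$ for $\phi(n,k)\in\mathcal A$. It defines $\mathsf{IK}+\mathcal A$ [10, Thms. 1 and 6].

We treat two settings in parallel.

- In the *basic setting*, $(d)$ is absent, every tree is *admissible*, and a *$P$-model* is a model whose graph $(W,R)$ satisfies $P$.
- In the *serial setting*, $(d)$ is present, only leafless trees are admissible, and $P$-models must also be serial.

A finite tree $T$ has an admissible extension $T^+$. This is $T$ itself in the basic setting, and $T$ with a ray attached to each leaf in the serial setting. A homomorphism from $T$ to a serial graph always extends to $T^+$.

**Definition 7 (Formula Interpretation, cf. [19]).** Let $S$ be the sequent $T,\Gamma\vdash z:C$, and let $z_0,\dots,z_m=z$ be the branch from the root to $z$. Let $I(x)$ be the conjunction of $\top$, the inputs at $x$, and the formulae $\Diamond I(y)$ for the children $y$ of $x$ off this branch. Put
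$$\mathrm{fm}(S):=I(z_0)\supset\Box\big(I(z_1)\supset\cdots\Box(I(z_m)\supset C)\cdots\big).$$
The sequent $S$ *holds* in a model if every homomorphism $T\to(W,R)$ that makes the inputs true makes the output true. The *axiom* of a pattern $F=(T,w,u)$ is
$$\phi(F):=\mathrm{fm}(T,w:\Box p\vdash u:p)\land\mathrm{fm}(T,u:p\vdash w:\Diamond p).$$
We let $\Lambda(P)$ be $\mathsf{IK}+\{\phi(F)\mid F\in P\}$, with $\mathrm D$ added in the serial setting.

To display these axioms, put
$$\begin{aligned}\Diamond_aA&:=\Diamond^{a_0}\top\land\Diamond(\Diamond^{a_1}\top\land\cdots\Diamond(\Diamond^{a_n}\top\land A)\cdots),\\ \Box_aA&:=\Diamond^{a_0}\top\supset\Box(\Diamond^{a_1}\top\supset\cdots\Box(\Diamond^{a_n}\top\supset A)\cdots).\end{aligned}$$
Up to equivalence in $\mathsf{IK}$, the axiom of $\langle a,b\rangle$ is the *guarded HSL axiom*
$$(\Diamond_a\Box p\supset\Box_bp)\land(\Diamond_bp\supset\Box_a\Diamond p).$$
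Likewise, an unguarded pattern with stem length $m$ and shape $(n,k)$ has the axiom $\Box^m\phi(n,k)$.

**Lemma 4.**

*(a) A sequent $S$ holds in $M$ iff $\mathrm{fm}(S)$ is true in $M$.*

*(b) $\Lambda(P)$ is the set of formulae true in all $P$-models.*

*(c) If all $P$-models satisfy $P_\Diamond\cup P_\Box$, then all theorems of the calculus belong to $\Lambda(P)$.*

*(d) A graph, with equality as $\le$, makes $\phi(F)$ true under all valuations iff it satisfies $F$. Consequently, for admissible $U$, the relation $\mathrm{cl}_P(U)$ depends only on $U$ and the logic $\Lambda(P)$.*

*Proof.* (a) A homomorphism falsifying $S$ falsifies $\mathrm{fm}(S)$ at the image of the root. Conversely, suppose that $\mathrm{fm}(S)$ fails somewhere. Then there are worlds $v_i\Vdash I(z_i)$ with $v_m\not\Vdash C$, where $v_{i+1}$ is reached from $v_i$ by a $\le$-step, an $R$-step, and a $\le$-step. Working backwards from $v'_m:=v_m$ with (F1), we find $v_i'\ge v_i$ such that $v'_iRv'_{i+1}$. By persistence, $v_i'\Vdash I(z_i)$. The witnesses for the diamonds in these formulae extend $z_i\mapsto v_i'$ to a homomorphism falsifying $S$.

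(b) The formulae true in all $P$-models form a logic, which contains $\Lambda(P)$ by (a). A single reflexive point is a $P$-model, so $\Lambda(P)$ is consistent. It remains to show that $M^{\Lambda(P)}$ is a $P$-model. Let $(T,w,u)\in P$. By substitution and (a), the sequents $T,w:\Box A\vdash u:A$ and $T,u:A\vdash w:\Diamond A$ hold in this model for all $A$. The definition of the canonical relation then gives $h(w)Rh(u)$ for every homomorphism $h$. In the serial setting, $\Diamond\top$ gives seriality.

(c) Let $h:T\to(W,R)$ be a homomorphism, and let $h(x)\le v$. Then there is a homomorphism $h'\ge h$ with $h'(x)=v$. It is defined outwards from $x$, using (F2) for children and (F1) for parents; this is Simpson's lifting argument. Together with persistence, it shows that $(\supset_r)$ and $(\Box_r)$ preserve holding in a $P$-model. For the other rules this is immediate. Now apply (b).

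(d) If the graph satisfies $F$, use (a). If a match $(x,y)$ is not an edge, make $p$ true only at $y$; then the second conjunct of $\phi(F)$ fails. Hence $\mathrm{cl}_P(U)$ is the least relation that contains the edges of $U$ and validates $\Lambda(P)$. ∎

The next theorem shows that the side conditions of a calculus defining a logic must already be closed. Its proof evaluates inputs and outputs differently, in the manner of Schütte's and Girard's semantics for cut-free provability [4,17].

**Theorem 2 (Necessity).** *Suppose that a propagation calculus defines a logic $\Lambda$, and put $P:=P_\Diamond\cup P_\Box$. Then $\Lambda=\Lambda(P)$, and*
$$P_\Diamond[U]=P_\Box[U]=\mathrm{cl}_P(U)\quad\text{for every admissible tree }U.$$

*Proof.* Given an admissible tree $U$ and any valuation on it, define two relations $\Vdash^\bullet$ and $\Vdash^\circ$. Both treat atoms, $\bot$, $\land$, and $\lor$ classically. The other clauses are:

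| Formula | $x\Vdash^\bullet$ | $x\Vdash^\circ$ |
|---|---|---|
| $A\supset B$ | $x\Vdash^\circ A$ implies $x\Vdash^\bullet B$ | $x\Vdash^\bullet A$ implies $x\Vdash^\circ B$ |
| $\Diamond A$ | $y\Vdash^\bullet A$ for some child $y$ of $x$ | $y\Vdash^\circ A$ for some $(x,y)\in P_\Diamond[U]$ |
| $\Box A$ | $y\Vdash^\bullet A$ for all $(x,y)\in P_\Box[U]$ | $y\Vdash^\circ A$ for all children $y$ of $x$ |

A homomorphism $T\to U$ *refutes* a sequent if it makes all inputs $\bullet$-true and the output $\circ$-false. Initial sequents cannot be refuted. Inspection of Fig. 1 shows that if the conclusion of a rule is refuted, then so is a premise; for $(d)$ this uses that $U$ is leafless. So theorems are $\circ$-true everywhere, and in particular $\Lambda$ is consistent. A refutation of $S$ makes $\mathrm{fm}(S)$ $\circ$-false at the image of the root. By Lem. 4(a) and Thm. 1, we obtain:

> $(*)$ No sequent that holds in $M^\Lambda$ can be refuted.

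*Step 1: consequences of the side conditions.* Let $(T,w,u)\in P_\Box$. Decompose $\mathrm{fm}(T,w:\Box p\vdash u:p)$ bottom-up by $(\supset_r)$, $(\Box_r)$, $(\land_l)$, and $(\Diamond_l)$. This produces exactly the tree $T$, after which $(p_\Box)$ and $(id)$ finish the derivation. The same argument works for $P_\Diamond$. Since $\Lambda$ is closed under substitution, the following sequents hold in $M^\Lambda$ for all $A$:
$$T,w:\Box A\vdash u:A\quad\text{if }(T,w,u)\in P_\Box,\tag{1}$$
$$T,u:A\vdash w:\Diamond A\quad\text{if }(T,w,u)\in P_\Diamond.\tag{2}$$

*Step 2: $P_\Box[U]=P_\Diamond[U]$.* Let $(T,w,u)\in P_\Box$ and $h:T\to U$. By (A5) and (1), the sequent
$$T,\ w:\Diamond p\supset\Box q,\ u:p\ \vdash\ u:q$$
holds in $M^\Lambda$. Make $p$ true only at $hu$, and $q$ true nowhere. By $(*)$, the first input is $\bullet$-false. Hence $hw\Vdash^\circ\Diamond p$, that is, $(hw,hu)\in P_\Diamond[U]$.

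Now let $(T,w,u)\in P_\Diamond$ and $h:T\to U$. By (2), the sequent
$$T,\ w:\Box q,\ u:p\ \vdash\ w:\Diamond(p\land q)$$
holds in $M^\Lambda$. Make $p$ true only at $hu$, and $q$ true at exactly the other nodes. By $(*)$ we have $hw\not\Vdash^\bullet\Box q$, that is, $(hw,hu)\in P_\Box[U]$.

*Step 3: in the serial setting, $M^\Lambda$ is serial.* The sequent with tree $0\to1$, input $1:p$, and output $0:\Diamond p$ holds in $M^\Lambda$. Apply $(*)$ on the ray, with $p$ true only at $1$. This gives $(0,1)\in P_\Diamond[\mathbb N]$. As $0$ has no parent, some pattern of $P_\Diamond$ has its root as its source. To derive $\Diamond\top$, build the tree of this pattern with $(d)$ and apply $(p_\Diamond)$.

*Step 4: $\Lambda=\Lambda(P)$.* Let $(T,w,u)\in P$, and let $h$ be a homomorphism from $T$ to $M^\Lambda$. Extend $h$ to $T^+$. By Step 2, $(w,u)$ is a match of both $P_\Box$ and $P_\Diamond$ in $T^+$. Hence $(hw,hu)$ is a match of both in $M^\Lambda$, and (1) and (2) give $h(w)Rh(u)$. Thus $M^\Lambda$ is a $P$-model, and $\Lambda(P)\subseteq\Lambda$. The converse inclusion is Lem. 4(c).

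*Step 5: closure.* Clearly $P[U]\subseteq\mathrm{cl}_P(U)$. Let $(w,u)\in\mathrm{cl}_P(U)$, and choose a finite subtree $T$ with $(w,u)\in\mathrm{cl}_P(T)$. By Step 4 and Lem. 1(a), the sequent $T,u:p\vdash w:\Diamond p$ holds in $M^\Lambda$. Applying $(*)$ with $p$ true only at $u$ gives $(w,u)\in P_\Diamond[U]$. ∎

Call a side condition $P$ *monotone* if $(w,u)\in P[T]$ implies $(T,w,u)\in P$ for all finite trees $T$. Side conditions given by a language $L$ are monotone, and their matches in a tree $U$ are exactly $L[U]$.

**Theorem 3 (Sufficiency).** *Let $Q$ be a set of patterns. Suppose that $P_\Diamond$ and $P_\Box$ are monotone and that $P_\Diamond[U]=P_\Box[U]=\mathrm{cl}_Q(U)$ for every admissible tree $U$. Then the calculus defines $\Lambda(Q)$.*

*Proof.* If $(T,w,u)\in P_\Diamond\cup P_\Box$, then $(w,u)\in\mathrm{cl}_Q(T^+)$. By Lem. 1(a), every $Q$-model satisfies this pattern. Soundness now follows from Lem. 4(c).

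For completeness, we use three height-preserving properties. Each is proved by induction on derivations.

1. A derivable sequent may be transported along any homomorphism of finite trees, and inputs may be added. Fresh children are sent to fresh children, and monotonicity preserves the side conditions.
2. The rules $(\land_l)$, $(\lor_l)$, and $(\Diamond_l)$ are invertible, and $(\supset_l)$ is invertible in its right premise.
3. Duplicate inputs may be contracted. If the last rule consumes one copy, invert the other by property 2 and apply the induction hypothesis. For $(\Diamond_l)$, first identify the two fresh children by property 1.

We may therefore treat inputs as sets. Consider pairs $(U,\Gamma)$, where $U$ is a countable tree with nodes from a fixed uncountable set and $\Gamma$ is a set of inputs on $U$. Write $U,\Gamma\Rightarrow z:C$ if $T,\Gamma_0\vdash z:C$ is derivable for some finite subtree $T$ and some finite $\Gamma_0\subseteq\Gamma$. Call the pair *saturated* if $U$ is admissible, $\Gamma$ contains no $x:\bot$, and:

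- if $x:A\land B\in\Gamma$, then both $x:A$ and $x:B$ are in $\Gamma$;
- if $x:A\lor B\in\Gamma$, then $x:A$ or $x:B$ is in $\Gamma$;
- if $x:A\supset B\in\Gamma$ and $U,\Gamma\Rightarrow x:A$, then $x:B\in\Gamma$;
- if $x:\Diamond A\in\Gamma$, then $y:A\in\Gamma$ for some child $y$ of $x$;
- if $x:\Box A\in\Gamma$ and $(x,y)\in P_\Box[U]$, then $y:A\in\Gamma$.

Every pair with $U,\Gamma\not\Rightarrow z:C$ has a saturated extension with the same property. Indeed, the corresponding rule shows that any one violated clause can be repaired without making $z:C$ derivable. In the serial setting, $(d)$ likewise lets us give a leaf a child. Perform these repairs in a fair sequence of length $\omega$ and take the union. This succeeds because both $\Rightarrow$ and membership in $P_\Box[U]$ have finite witnesses.

Now take as worlds the triples $(U,\Gamma,x)$ with $(U,\Gamma)$ saturated and $x\in U$. The order $\le$ extends the pair and fixes $x$. The relation $R$ fixes the pair and follows $\mathrm{cl}_Q(U)$. An atom $p$ is true iff $x:p\in\Gamma$. Conditions (F1) and (F2) hold because closures grow with the tree. Since patterns are connected, this is a $Q$-model. We show by induction on $A$ that
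$$x:A\in\Gamma\quad\Longrightarrow\quad(U,\Gamma,x)\Vdash A\quad\Longrightarrow\quad U,\Gamma\Rightarrow x:A.$$

The first implication follows from saturation. For $\supset$ it also uses the second implication for the antecedent, and for $\Box$ it uses $P_\Box[U']=\mathrm{cl}_Q(U')$ at all later pairs.

For the second implication, the case of $\bot$ is vacuous, and atoms, $\land$, and $\lor$ follow from their rules. For $\Diamond$, use $\mathrm{cl}_Q(U)=P_\Diamond[U]$, enlarge the finite subtree until it contains the match, and apply $(p_\Diamond)$. If $U,\Gamma\not\Rightarrow x:B\supset C$, then $U,\Gamma\cup\{x:B\}\not\Rightarrow x:C$. A saturated extension then gives a later world where $B$ holds and $C$ fails. If $U,\Gamma\not\Rightarrow x:\Box B$, then $U+xy,\Gamma\not\Rightarrow y:B$, and a saturated extension shows that $\Box B$ fails.

Finally, if $A$ is not a theorem, saturating the one-node pair gives a world of this model where $A$ fails. ∎

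**Corollary 1.** *(a) The logics defined by propagation calculi are exactly the logics $\Lambda(P)$, in the two settings.*

*(b) Given a language calculus, let $Q:=\{F_s\mid s\in L_\Diamond\cup L_\Box\}$. The calculus defines a logic iff $L_\Diamond[U]=L_\Box[U]=\mathrm{cl}_Q(U)$ for every admissible tree $U$. In that case the logic is $\Lambda(Q)$.*

*Proof.* For (a), one direction is Thm. 2. For the other, use the side condition $(w,u)\in\mathrm{cl}_P(T)$ in both rules. By Lem. 1, it meets the hypotheses of Thm. 3. For (b), Lem. 3 shows that $Q$ is contained in $P_\Diamond\cup P_\Box$ and entails it. So the two sets have the same closures, and Thms. 2 and 3 apply. ∎

**Example 1.** Call a set $g$ of productions *converse-closed* if it is a union of pairs $\{\Diamond\longrightarrow s,\ \blacklozenge\longrightarrow s^{-1}\}$. Let $L$ be the language it generates from $\Diamond$, so that $L^{-1}$ is generated from $\blacklozenge$. Then $L[U]$ contains the edges of $U$ and satisfies $F_s$ for each $s\in L$. To see the latter, follow the path spelling $s$ in the tree of $F_s$. Under a homomorphism into $L[U]$, its steps become paths of $U$ with strings in $L$ or $L^{-1}$, and the concatenated string is derivable from $s$. Hence $L[U]=\mathrm{cl}_Q(U)$ for $Q=\{F_s\mid s\in L\}$, and the calculus defines a logic.

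**Example 2.** The grammar $\{\Diamond\longrightarrow\Diamond\blacklozenge\}$ proposed in [10] generates $L=\Diamond\blacklozenge^*$, and $L[\mathbb N]=\{(i,j)\mid j\le i+1\}$. The wedge of $\Diamond\blacklozenge\blacklozenge$ forces a serial graph to be symmetric. But $L[\mathbb N]$ contains $(2,0)$ and not $(0,2)$. Read literally, this grammar therefore defines no logic, with or without $(d)$.

Adding the converse production $\blacklozenge\longrightarrow\Diamond\blacklozenge$ repairs it. Now any two nodes with a common $L[U]$-successor are related, so $L[U]$ is reflexive, symmetric, and transitive on the non-leaves. Every generated string except $\Diamond$ begins with $\Diamond$ and ends with $\blacklozenge$. Thus $L[U]$ consists of the edges and all pairs of non-leaves.

Without $(d)$, Lem. 4(d) shows that the resulting logic properly extends $\mathsf{IK}$ but contains neither $\mathrm D$ nor any $\phi(n,k)$ other than the trivial $\phi(0,1)$. (In an unguarded wedge, the source or the target is a leaf.) So it is not an HSL logic, as Lyon intended. With $(d)$, Thm. 3 shows that the calculus defines $\mathsf{IS5}=\mathsf{IK}+\{\phi(0,0),\phi(1,1)\}$.

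## 5 Finite Bases

This section concerns graphs only. By Lem. 2, we take all patterns to have the form $\langle c,a,b\rangle$. We use Dickson's lemma [1]: every infinite sequence in $\mathbb N^r$ has an infinite componentwise non-decreasing subsequence.

**Definition 8 (Types).** A set of patterns is

- *local* if all its shapes lie in $\{(0,0),(0,1),(1,0)\}$;
- *graded* if it is not local and all its shapes have the form $(n,n+1)$;
- *jumping* otherwise.

Every jumping set has a jumping subset with at most two members.

**Lemma 5.** *Let $P$ be jumping. There are $\ell,H\ge1$ with the following property. If $x_0\to\dots\to x_N$ is a walk in a graph satisfying $P$, then $x_i\to x_j$ whenever $H\le i<j\le N-H$ and $j-i\equiv1\pmod\ell$.*

*Proof.* Let $Z$ be the set of integers $e$ such that $(i,i+e)\in\mathrm{cl}_P(\mathbb N)$ for all large $i$. Then $1\in Z$. All heights on the ray are infinite, and any given stem fits before any sufficiently large node. Hence, if $(n,k)$ is a shape of $P$, then
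$$e_1,\dots,e_n,f_1,\dots,f_k\in Z\quad\Longrightarrow\quad \textstyle\sum_jf_j-\sum_ie_i\in Z.$$
In particular, $k-n\in Z$.

Suppose that $Z$ has no element $\ge2$. Then every shape has $k\le n+1$. Some shape has $k\ne n+1$, so $Z$ contains some $e\le0$. Choose a shape $(n,k)$ of $P$ outside $\{(0,0),(0,1),(1,0)\}$; it has $n\ge1$. In the following cases, all unspecified steps are $1$.

- If $k=n+1$, then $e_1:=e$ gives $2-e\in Z$.
- If $k\le n$ and $n\ge2$, then $e_1:=e_2:=k-n$ gives $n-k+2\in Z$.
- If $(n,k)=(1,1)$, then $Z$ is closed under differences, so it contains $0$, $-1$, and $2$.

Each case is a contradiction. Hence $\ell+1\in Z$ for some $\ell\ge1$.

By Lem. 1(b), some pair $(i_0,i_0+\ell+1)$ lies in the closure of a finite segment $\{0,\dots,H\}$. Map this segment onto part of the given walk. Lem. 1(a) then gives $x_i\to x_{i+\ell+1}$ whenever $H\le i$ and $i+\ell+1\le N-H$. Deleting $x_{i+1},\dots,x_{i+\ell}$ from the walk and repeating proves the claim. ∎

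**Definition 9 (Stretching).** An arm $a'$ *dominates* $a$ if they have the same length and $a'_i\ge a_i$ for all $i$. Given $\ell,H\ge1$ and arms $a,a'$ of lengths $n,n'$, write $a\preceq a'$ if $a'$ dominates $a$, or if
$$n>2H,\qquad n'\ge\rho(a),\qquad n'\equiv n\pmod\ell,\qquad a'_{n'-i}\ge a_{n-i}\ \text{ for }0\le i\le H.$$
Both relations extend to patterns arm by arm.

**Lemma 6.** *(a) Every infinite sequence of patterns has an infinite subsequence in which each term is $\preceq$ all later terms.*

*(b) Let $P,\ell,H$ be as in Lem. 5, and let $a\preceq a'$. In a graph satisfying $P$, any two nodes joined by an $a'$-walk are joined by an $a$-walk.*

*Proof.* (a) It suffices to prove this for arms and apply it three times. If some length occurs infinitely often, use Dickson's lemma. Otherwise, pass to a subsequence whose lengths exceed $2H$ and agree modulo $\ell$. By Dickson's lemma, we may assume that the last $H+1$ guards are non-decreasing along it. Finally, thin it out so that each length is at least the reach of every earlier term.

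(b) The case of domination is clear. Otherwise, shorten an $a'$-walk $x_0,\dots,x_{n'}$ to
$$x_0,\dots,x_{n-H-1},\ x_{n'-H},\dots,x_{n'}.$$
Lem. 5 supplies the middle edge, because $n-H-1\ge H$, $n'\ge n$, and $n'\equiv n\pmod\ell$. The new walk has length $n$. Its last $H+1$ nodes meet their guards by assumption. For the other nodes, $\mathrm{ht}(x_i)\ge n'-i\ge\rho(a)-i\ge a_i$. ∎

Graded sets do not provide such shortcuts. For them we instead slide a short wedge down a long one.

**Definition 10 (Signature).** Let $F=\langle a,b\rangle$ have shape $(n,n+1)$ with $n\ge1$. Put $N:=\max(\rho(a),\rho(b))$ and $e:=N-n\ge1$. The *signature* of $F$ is $(a_n,b_n,b_{n+1},e)$. Write $F\sqsubset F'$ if $F'$ is a wedge of shape $(n',n'+1)$ with $n'\ge N$ whose signature is componentwise at least that of $F$.

**Lemma 7.** *If $F\sqsubset F'$, then $F$ entails $F'$.*

*Proof.* Let $F'=\langle a',b'\rangle$. In a graph satisfying $F$, take an $a'$-walk $x_0,\dots,x_{n'}$ and a $b'$-walk $y_0,\dots,y_{n'+1}$ with $x_0=y_0$. The last component of the signature gives $\mathrm{ht}(x_0)\ge n'+e$. So there is a third walk $z_0,\dots,z_{n'+e}$ with $z_0=x_0$.

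Every guard of $F$ in position $j$ is at most $N-j$. In particular, $b_n\le e$ and $b_{n+1}\le e-1$. Heights do not increase along walks, so for both $v\in\{y,z\}$ and all $i\le n'$,
$$\mathrm{ht}(x_i)\ge a_n,\qquad \mathrm{ht}(v_i)\ge b_n,\qquad \mathrm{ht}(v_{i+1})\ge b_{n+1}.\tag{3}$$
We prove by induction on $i=n,\dots,n'$ that $x_i\to v_{i+1}$ for both choices of $v$.

*Base case.* In the walks $x_0,\dots,x_n$ and $v_0,\dots,v_{n+1}$, the node in position $j$ has height at least $n'-j\ge N-j$. So $F$ gives $x_n\to v_{n+1}$.

*Inductive step.* Let $n<i\le n'$. By the induction hypothesis, both
$$x_{i-n},\dots,x_{i-1},x_i\qquad\text{and}\qquad x_{i-n},\dots,x_{i-1},v_i,v_{i+1}$$
are walks. From the node in position $j<n$, we can follow the edge $x_{i-1}\to z_i$ and continue to $z_{n'+e}$. The height of that node is therefore at least
$$n'+e-(i-n+j)\ge N-j.$$
The remaining three nodes meet their guards by (3). So $F$ gives $x_i\to v_{i+1}$.

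Taking $i=n'$ and $v=y$ gives the edge required by $F'$. ∎

A finite set $\mathcal B\subseteq P$ *covers* $P$, with respect to a relation on patterns, if every member of $P$ lies above some member of $\mathcal B$. Such a set exists whenever every infinite sequence in $P$ has a term above an earlier term. Otherwise we could keep choosing a member that is not above any chosen so far. We obtain three covering facts.

- **(K1)** Every set of patterns has a finite cover for $\preceq$, by Lem. 6(a).
- **(K2)** Every local set of wedges has a finite cover for domination, by Dickson's lemma.
- **(K3)** Every graded set of wedges has a finite cover for the union of domination and $\sqsubset$. If a shape recurs infinitely often in a sequence, apply Dickson's lemma to the guards. Otherwise the lengths tend to infinity, and we apply it to the signatures.

**Theorem 4 (Finite Basis).** *A set $P$ of patterns is entailed by one of its finite subsets in each of the following cases:*

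*(a) $P$ is not graded;*

*(b) $P$ consists of wedges;*

*(c) $P$ consists of unguarded patterns.*

*Proof.* (a) Suppose first that $P$ is jumping. Choose a finite jumping subset $P_0$, take $\ell,H$ for $P_0$ from Lem. 5, and let $\mathcal B$ be a cover as in (K1). By Lem. 6(b), $P_0\cup\mathcal B$ entails $P$.

Now suppose that $P$ is local. Patterns of shape $(0,1)$ hold in every graph, so assume that some $F_0\in P$ has shape $(0,0)$ or $(1,0)$. Let $H\ge1$ bound the height of its tree. In a graph satisfying $F_0$, map this tree level by level into any walk of length $H$. The resulting edge closes a cycle. Hence every node of height at least $H$ has infinite height.

Put $\ell:=1$ and take a cover $\mathcal B$ as in (K1). On arms of length at most $1$, the relation $\preceq$ is just domination. If two stems satisfy $c\preceq c'$, then in a graph satisfying $F_0$ the last $|c|$ steps of a $c'$-walk form a $c$-walk. Indeed, the nodes within $H$ steps of the end meet their guards by assumption, and the others have infinite height. So $\{F_0\}\cup\mathcal B$ entails $P$.

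(b) By (a), we may assume that $P$ is graded. By Lem. 7, a cover as in (K3) entails $P$.

(c) Otherwise there is an infinite sequence in $P$ in which no term is entailed by its predecessors. Pass to a subsequence whose stem lengths $m_i$ are non-decreasing, and let $F_i$ be the wedge obtained by deleting the stem of the $i$-th term. By (b), some $F_j$ is entailed by the $F_i$ with $i<j$.

Take a graph satisfying the terms before the $j$-th. The endpoints of its walks of length $m_j$ form a subgraph closed under successors. This subgraph satisfies $F_i$ for $i<j$, because $m_i\le m_j$. Hence it satisfies $F_j$. So the whole graph satisfies the $j$-th term, a contradiction. ∎

## 6 The Definable Logics

**Theorem 5 (Language Calculi).**

*(a) Every logic defined by a language calculus is axiomatized over $\mathsf{IK}$ by finitely many guarded HSL axioms and possibly $\mathrm D$.*

*(b) A serial logic is defined by a language calculus iff it is an HSL logic. In that case $\mathrm D$ and finitely many HSL axioms suffice.*

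*Proof.* (a) By Cor. 1(b), the logic is $\Lambda(Q)$ for a set $Q$ of wedges. By Thm. 4(b) and Lem. 4(b), we may take $Q$ to be finite.

(b) If the logic contains $\mathrm D$, then it equals $\Lambda(Q)$ as formed in the serial setting. All heights in a serial graph are infinite. By Lem. 4(b), we may therefore replace every guard by $0$, which turns the axioms into HSL axioms. Conversely, $\mathsf{IK}+\mathcal A$ is defined by $\mathsf{NIK}(\mathcal A)$. ∎

Lyon's definitions allow infinite sets of axioms and productions. These are never needed.

**Corollary 2.** *Every set of HSL axioms is equivalent over $\mathsf{IK}$ to a finite subset. Every converse-closed grammar has a finite subgrammar that permits exactly the same propagation steps in all nested sequents.*

*Proof.* The first claim follows from Thm. 4(b) and Lem. 4(b). For the second, let $L$ and $Q$ be as in Example 1, and choose a finite $\mathcal B\subseteq Q$ entailing $Q$. For each member of $\mathcal B$, fix a string of $L$ from which it arises. These strings are generated by a finite converse-closed subgrammar, with language $L_0$. Applying Example 1 to both grammars gives
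$$L[U]=\mathrm{cl}_Q(U)=\mathrm{cl}_{\mathcal B}(U)\subseteq L_0[U]\subseteq L[U].\qquad∎$$

We turn to unrestricted side conditions. Part (c) below also shows that Thm. 4 fails for graded sets with guarded stems.

**Theorem 6 (Arbitrary Side Conditions).**

*(a) The serial logics defined by propagation calculi are exactly the extensions of $\mathsf{IK}+\mathrm D$ by finitely many axioms $\Box^m\phi(n,k)$.*

*(b) A logic defined by a propagation calculus is finitely axiomatizable or contained in $\mathsf{IK}+\phi(1,2)$.*

*(c) For $X\subseteq\{1,2,\dots\}$, the logics*
$$\Lambda_X:=\mathsf{IK}+\{\Diamond^{j+3}\top\supset\Box^j\phi(1,2)\mid j\in X\}$$
*are pairwise distinct, and each is defined by a propagation calculus. If $X$ is infinite, then $\Lambda_X$ is not finitely axiomatizable and has no language calculus.*

*Proof.* (a) By Cor. 1(a), these are the logics $\Lambda(P)$ of the serial setting. Remove all guards as in Thm. 5(b), and apply Thm. 4(c).

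(b) By (a), Cor. 1(a), and Thm. 4(a), it remains to consider $\Lambda(P)$ in the basic setting with $P$ graded. By Lem. 7, the unguarded wedge of shape $(1,2)$ entails the unguarded wedges of all shapes $(n,n+1)$. These entail every pattern of the same shapes. So $\Lambda(P)\subseteq\mathsf{IK}+\phi(1,2)$.

(c) Let $E_j$ have shape $(1,2)$ and a stem of length $j$, with guard $j+3$ at the root and all other guards $0$. Its axiom is equivalent to $\Diamond^{j+3}\top\supset\Box^j\phi(1,2)$, so Cor. 1(a) provides the calculi.

Let $T_j$ be the tree of $E_j$. It does not satisfy $E_j$. We claim that it satisfies $E_i$ for every $i\ne j$. A match of $E_i$ starts at a node of height at least $i+3$ and branches at a node $z$ that lies $i\ge1$ steps below it. If $z$ has only one child, then the source of the match is the parent of its target, so the match is an edge. The only non-root node of $T_j$ with two children is the end of its stem. For $i>j$, this node has no ancestor at distance $i$. For $i<j$, its ancestor at distance $i$ has height only $i+2$. This proves the claim.

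By Lem. 4(d), $\phi(E_j)\in\Lambda_X$ iff $j\in X$, so the logics are distinct. A finite axiomatization of $\Lambda_X$ would follow from finitely many of the displayed axioms, which is impossible for infinite $X$. Thm. 5(a) then excludes a language calculus. ∎

**Example 3.** The two formats already differ on the single axiom $\Box\phi(0,0)$, with or without $\mathrm D$. On the infinite binary tree, its closure adds exactly the loops at the non-root nodes. A wedge matching the loop at a child of the root has shape $(0,0)$ or $(1,1)$. All heights are infinite, so such a wedge also matches the loop at the root or a pair of distinct siblings. By Cor. 1(b) and Lem. 4(d), neither logic has a language calculus.

## 7 Optimal Propagation Languages

We now ask how complicated a propagation language must be. Let $Y$ be the tree formed by two rays $x_0,x_1,\dots$ and $y_0,y_1,\dots$ that share only their root. It is admissible in both settings.

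**Lemma 8.** *Let $Q$ be a set of wedges.*

*(a) If $Q$ is local, then $\mathrm{cl}_Q(Y)$ relates only equal or adjacent nodes.*

*(b) If $Q$ is graded, then every pair in $\mathrm{cl}_Q(Y)$ increases the level by exactly $1$, and $(x_i,y_{i+1})\in\mathrm{cl}_Q(Y)$ for all large $i$.*

*(c) If $Q$ is jumping, then $\mathrm{cl}_Q(Y)$ contains pairs with arbitrarily large level difference.*

*Hence the type of $Q$ depends only on the logic $\Lambda(Q)$.*

*Proof.* The relation "equal or adjacent" is reflexive and symmetric, so it satisfies every local set. The relation "level greater by one" satisfies every graded set. The rest of (b) follows from Lem. 7, since all guards are met in $Y$. Part (c) follows from Lem. 5. The three descriptions exclude one another, so Lem. 4(d) gives the last claim. ∎

We may thus speak of the *type* of any logic defined by a language calculus.

**Theorem 7 (Language Trichotomy).** *Let $\Lambda$ be a logic defined by a language calculus. Then it is defined by one with $L_\Diamond=L_\Box=L$, where $L$ is*

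- *finite, if $\Lambda$ is local;*
- *regular, if $\Lambda$ is jumping;*
- *accepted by a nondeterministic one-counter automaton, if $\Lambda$ is graded.*

*In every language calculus for a jumping logic, both languages are infinite. In every language calculus for a graded logic, both languages are non-regular.*

*Proof.* Let $Q$ be the set of wedges of the given calculus. By Cor. 1(b), $Q[U]=\mathrm{cl}_Q(U)$ for admissible $U$. By Thm. 3, the upper bounds follow once we find an $L$ of the required kind with
$$Q[U]\subseteq L[U]\subseteq\mathrm{cl}_Q(U)\quad\text{for all trees }U.\tag{4}$$

*Local case.* Take the strings of the wedges in a cover from (K2).

*Jumping case.* Take $\ell,H$ from Lem. 5 and a cover $\mathcal B$ from (K1). For an arm $a$ of length $n$, let $K(a)$ contain $\sigma(a)$ and, if $n>2H$, all strings
$$\Diamond^{n'-H}\sigma(a_{n-H},\dots,a_n)\qquad\text{with }n'\ge\rho(a),\ n'\equiv n\pmod\ell.$$
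This language is regular. It joins two nodes of a tree iff they are joined by an $a'$-walk for some $a'\succeq a$. Put
$$L:=\bigcup_{\langle a,b\rangle\in\mathcal B}K(a)^{-1}K(b).$$
The first inclusion in (4) holds because $\mathcal B$ is a cover. The second follows from Lem. 6(b), applied in $\mathrm{cl}_Q(U)$.

*Graded case.* Take a cover $\mathcal B$ from (K3), and let $L$ contain the strings of its wedges. For each $F=\langle a,b\rangle\in\mathcal B$ with $n=|a|\ge1$, take $N,e$ from Def. 10 and add the strings
$$\tau_{a_n}\,\blacklozenge^{i}\Diamond^{i+e}\,\blacklozenge^{e+j}\Diamond^{j}\,\tau_{b_n}\Diamond\tau_{b_{n+1}}\qquad(i,j\ge N).\tag{5}$$
One counter suffices to check the two blocks in turn. If $F\sqsubset F'$ and $F'$ has shape $(n',n'+1)$, then every match of $F'$ in a tree is described by (5) with $i=j=n'$. This gives the first inclusion in (4).

For the second, suppose that (5) leads from $x$ to $y$. The path climbs $i$ steps, descends to a node $z$ that lies $e$ levels below $x$, climbs again, and then descends to the parent of $y$. Both upper turning points are ancestors of $z$. The one nearer the root is therefore a common ancestor of $x$, $z$, and the parent of $y$. It lies $n':=\max(i,j)$ steps above $x$ and has height at least $n'+e$. So $(x,y)$ is a match of the wedge of shape $(n',n'+1)$ with arms
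$$(n'+e,0,\dots,0,a_n)\quad\text{and}\quad(0,\dots,0,b_n,b_{n+1}).$$
By Lem. 7, $F$ entails this wedge, and hence $(x,y)\in\mathrm{cl}_Q(U)$.

*Lower bounds.* Let $L'$ be either language of any language calculus for $\Lambda$. By Cor. 1(b) and Lem. 4(d), $L'[Y]=\mathrm{cl}_Q(Y)$. In the jumping case, Lem. 8(c) shows that $L'$ is infinite.

In the graded case, define the *weight* of a string as its number of $\Diamond$'s minus its number of $\blacklozenge$'s. Every string can be followed in $Y$ from a sufficiently deep node. By Lem. 8(b), every string in $L'$ therefore has weight $1$.

Suppose that a finite automaton accepts $L'$, and discard the states that lie on no accepting run. Two strings reaching the same state have a common accepting continuation, so they have the same weight. Thus the prefixes of strings in $L'$ have only finitely many weights. However, for all large $i$, some string of $L'$ leads from $x_i$ to $y_{i+1}$. Its path visits the root, so the string has a prefix of weight $-i$. This is a contradiction. ∎

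Applying Thm. 7 to unguarded wedges settles when the grammars of [10] can be replaced by finite automata.

**Corollary 3.** *An HSL logic $\mathsf{IK}+\mathcal A$ has no language calculus with regular languages iff every HSL axiom in $\mathcal A$ has the form $\phi(n,n+1)$ and at least one has $n\ge1$.*

## 8 Conclusion

Within the rule format of [10], the serial HSL logics are all the serial logics that formal languages can define. Without seriality, languages add only guards $\Diamond^e\top$, and finitely many axioms and one counter always suffice. The cause is Lem. 3: a string describes only a wedge, so it cannot impose a condition above the node at which its two arms may branch. Side conditions that can do so yield continuum many logics.

These limits concern one modality and the rules of Fig. 1. They do not address systems with converse modalities or further structural rules. We also leave open whether the criterion of Cor. 1(b) is decidable for languages presented by context-free grammars.
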